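\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sF}{\mathfrak{F}}
\newcommand{\df}{\doteq}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\umin}{\underline{u}}
\newcommand{\umax}{\overline{u}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\QED}{\quad$\bullet$}

\begin{document}
\title{Stochastic Stability of Perturbed Learning Automata Can Require Exponentially Rare Trembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Perturbed learning automata with constant step-size have a simple long-run description in positive-utility games. As the tremble rate $\lambda$ vanishes, their invariant measure converges to that of a finite chain in which one agent trembles at a time. This paper asks how small $\lambda$ must be, in the worst case over games. Fix the step-size and a nondegenerate range of positive utilities. For all large $n$, we construct a game with $n$ agents and two actions each whose stationary action profile displays $\sqrt\lambda$ to within $2^{-\kappa n/2}$, with high probability, for every $\lambda$ below a constant. Stationary play in this game is almost singular with respect to its limit until $\lambda$ is of order $2^{-\kappa n}$. The exponent $\kappa$ is positive at every step-size, and it can be taken arbitrarily close to one when the step-size is small. Conversely, in every game with utilities in the given range, the limit is accurate once $\lambda$ is below the reciprocal of the number of action profiles, up to a factor polynomial in the numbers of agents and actions. The exponent is therefore optimal in the limit of small step-size.
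\end{abstract}

\section{Introduction}\label{sec:intro}

Payoff-based learning suits large multi-agent systems, because an agent needs to know only what it played and what it received. The long-run behavior of such systems is often predicted through stochastic stability. Agents are made to tremble with probability $\lambda$, and the invariant measure is computed in the limit $\lambda\to0$. Since a system operates at a positive $\lambda$, it matters how soon this limit sets in.

The present paper studies this question for the perturbed learning automata of \cite{CS12}. Chasparis \cite{C17,C19} showed that, for a constant step-size and positive utilities, their invariant measures converge to a distribution $\pi$ on pure strategy states. This distribution is invariant for a finite chain generated by isolated trembles of single agents. The theorem needs no potential function and allows any number $n$ of agents, but it gives no rate.

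There is good reason to expect a condition such as $\lambda\ll1/\mathrm{poly}(n)$ to suffice. When the step-size and the range of the utilities are fixed, the effect of a tremble is settled within a bounded expected number of rounds. Moreover, all one-agent transitions of the finite chain have comparable probabilities. Thus, for polynomially small $\lambda$, nearly all trembles are isolated, and overlapping trembles open no route that isolated ones cannot take.

We show that this expectation is false. \emph{At every fixed step-size, there are two-action games in which $\pi$ describes stationary play only when $\lambda$ is exponentially small in $n$.} The agents of these games jointly measure their own tremble rate and record its digits in their actions. We also prove that $\lambda\ll2^{-n}/\mathrm{poly}(n)$ suffices in all two-action games with utilities in the fixed range. Our examples approach this exponent as the step-size decreases.

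Section~\ref{sec:RL} recalls the dynamics and discusses related work. Section~\ref{sec:analysis} states the results (Theorems~\ref{Th:lower} and~\ref{Th:upper}), Section~\ref{sec:derivation} proves them, and Section~\ref{sec:conclusions} concludes.

{\bf Notation:}
\begin{itemize}
\item $e_j$ is the $j$th unit vector, and $\mathbb{I}$ denotes an indicator.
\item $\TV{\nu-\nu'}\df\max_F|\nu(F)-\nu'(F)|$, and $\nu[f]$ is the mean of $f$ under $\nu$.
\item Intervals of time consist of integers.
\item $c,C$ are positive constants that may change from line to line. They may depend on the step-size, the range of the utilities and the design parameters $\delta,R,B,J$ of Section~\ref{sec:game}. They never depend on the number of agents, on $\lambda$ or on the initial state.
\end{itemize}

\section{Reinforcement Learning}\label{sec:RL}

\subsection{Terminology}

A game has agents $i=1,\dots,n$, finite action sets $\cA_i$ and utilities $u_i:\cA\to\mathbb{R}$, where $\cA\df\prod_i\cA_i$. Let $A_{\max}\df\max_i|\cA_i|$. Throughout, we fix numbers
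\[
0<\umin<\umax,\qquad 0<\epsilon<1/\umax .
\]
A game is \emph{admissible} if all its utilities lie in $[\umin,\umax]$. It is \emph{binary} if $\cA_i=\{0,1\}$ for all $i$.

\subsection{Reinforcement-learning algorithm}

Agent $i$ keeps a probability vector $x_i(t)$ on $\cA_i$. Round $t=1,2,\dots$ has two steps.
\begin{enumerate}
\item Independently of the others, agent $i$ \emph{trembles} with probability $\lambda$. It draws its action $\alpha_i(t)$ uniformly if it trembles, and from $x_i(t-1)$ otherwise.
\item It then sets
\begin{equation}\label{eq:update}
x_i(t)=x_i(t-1)+\epsilon u_i(\alpha(t))\,[e_{\alpha_i(t)}-x_i(t-1)].
\end{equation}
\end{enumerate}
We call $\epsilon u_i(\alpha(t))$ the \emph{gain} of agent $i$ in round $t$. Specifying an admissible game is the same as specifying gains in $[a,b]$, where $a\df\epsilon\umin$ and $b\df\epsilon\umax$. We also write
\[
\gamma\df\frac{a+b}{2},\qquad c_*\df\prod_{k\ge1}\bigl(1-(1-a)^k\bigr)>0 .
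\]

\subsection{Related work}

\subsubsection*{Small-mutation limits}

The convergence theorem of \cite{C17}, which is also the starting point of \cite{C19}, is qualitative. Analogous finite chains describe imitation processes with rare mutations \cite{FI06,VH16}. The closest quantitative result that we know is that of Wu et al.~\cite{WGWT12} for a single population. They find that an exponentially small mutation rate is needed in coexistence games, and that a polynomially small rate suffices in the other games they consider. The obstruction there is the exponentially slow absorption of the unperturbed process. It is absent here: by Proposition~\ref{Pr:switch}, all unperturbed automata stop changing actions within $O(\log n)$ rounds with high probability. In the positive direction, Sandholm \cite{S10} shows that the small-noise and large-population asymptotics agree, in either order, for noisy best responses in two-strategy population games.

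\subsubsection*{Sensitivity of invariant measures}

Relative errors in the transition probabilities of a finite chain are amplified at most in proportion to the number of states \cite{OC93}. Theorem~\ref{Th:upper} carries this principle over to the infinite-state chain (\ref{eq:update}). Owen and Horowitz \cite{OH21} attain sensitivity exponential in $n$ on the $n$-cube, using freely chosen rates on widely separated time scales. In our setting the rates are comparable. In addition, $\lambda$ only rescales time at leading order, so the effect to be amplified must be extracted from overlapping trembles.

\subsubsection*{Computation with noisy components}

Our construction borrows several classical ideas: storage of codewords in unreliable components \cite{T68}, self-stabilizing rings \cite{D74}, and testing and estimation by a counter with finitely many states \cite{HC70,LR86,BOS22}. G\'acs \cite{G01} constructs fault-tolerant cellular automata. Marsan, Sablik and T\"orm\"a \cite{MST25} build on his work to obtain an infinite automaton whose ergodicity changes at least twice with the noise level. Here the local rule (\ref{eq:update}) is prescribed and only the utilities can be chosen. The couplings in Section~\ref{sec:single} are standard for learning models and chains with long memory \cite{N72,BFG99}. We include proofs to make their dependence on $\lambda$ explicit.

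\subsection{Objective}

We seek the largest tremble rate up to which the reduction of \cite{C17} is valid in all admissible games of a given size. We also ask how stationary play can behave above that rate.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Terminology and notation}

The pair $(\alpha(t),x(t))$ is a Feller chain on a compact space, so it has an invariant probability measure. For $\lambda>0$, let $\nu_\lambda$ be the law of the action profile under such a measure. All statements below hold for every choice of the invariant measure.

Identify $s\in\cA$ with the pure strategy state in which $\alpha=s$ and $x_i=e_{s_i}$ for all $i$. Start from $s$, let one uniformly chosen agent tremble in the first round, and let nobody tremble afterwards. Let $\hat P_{ss'}$ be the probability that $s'$ is played in all sufficiently late rounds. This is the finite chain of \cite[Theorem~1]{C17}. After $k$ consecutive uses, an action has weight at least $1-(1-a)^k$. Hence
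\begin{equation}\label{eq:neighbors}
\hat P_{ss'}\ge\frac{c_*}{nA_{\max}}\quad\text{whenever $s$ and $s'$ differ in one coordinate.}
\end{equation}
In particular, $\hat P$ has a unique invariant distribution $\pi$. We set $\nu_0\df\pi$.

\subsection{Onset of stochastic stability}

\begin{theorem}[A game that measures its tremble rate]\label{Th:lower}
There are constants $\kappa\in(0,1)$ and $\bar\lambda,c>0$, depending only on $\umin,\umax,\epsilon$, with the following property. For every sufficiently large $n$, there are an admissible binary game with $n$ agents and a map $\hat\lambda:\cA\to[0,1]$ such that
\begin{equation}\label{eq:main}
\nu_\lambda\Bigl\{\alpha:\ \bigl|\hat\lambda(\alpha)^{1/2}-\lambda^{1/2}\bigr|\le2^{-\kappa n/2}\Bigr\}\ge1-e^{-cn}
\quad\text{for all }\lambda\in[0,\bar\lambda].
\end{equation}
Moreover, any prescribed $\kappa\in(0,1)$ can be used if $\epsilon$ is below a threshold depending only on $\kappa,\umin,\umax$.
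\end{theorem}

\begin{theorem}[A sufficient tremble rate]\label{Th:upper}
There is a constant $C$, depending only on $\epsilon\umin$, such that for every admissible game and every $\lambda\in(0,1)$,
\[
\TV{\nu_\lambda-\pi}\le C\,(nA_{\max})^5\,|\cA|\,\lambda\log(e/\lambda).
\]
\end{theorem}

Let $\lambda_n^*$ be the supremum of those $\lambda'\in(0,1)$ for which $\TV{\nu_\lambda-\pi}\le1/2$ holds for all $\lambda\le\lambda'$ and all admissible binary games with $n$ agents.

\begin{corollary}[Critical tremble rate]\label{Co:critical}
In the game of Theorem~\ref{Th:lower},
\[
\TV{\nu_\lambda-\pi}\ge1-2e^{-cn}\quad\text{for all }\lambda\in[9\cdot2^{-\kappa n},\bar\lambda].
\]
For large $n$ we have $c\,n^{-6}2^{-n}\le\lambda_n^*\le9\cdot2^{-\kappa n}$. In particular, the lower and upper limits of $(\lambda_n^*)^{1/n}$ as $n\to\infty$ both tend to $1/2$ as $\epsilon\to0$.
\end{corollary}

\begin{corollary}[Arbitrary selection patterns]\label{Co:patterns}
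There is $c>0$ such that, for all large $n$, there are rates $0=\lambda_0<\lambda_1<\dots<\lambda_K\le\bar\lambda$, with $K\ge e^{cn}$, having the following property. For any $z_0,\dots,z_K\in\{0,1\}$, there is an admissible binary game with $n$ agents in which, for every $j$, a majority of the agents play $z_j$ with $\nu_{\lambda_j}$-probability at least $1-e^{-cn}$.
\end{corollary}

\subsection{Discussion}

The theorem of \cite{C17} makes two assertions: strategies become pure, and the pure profiles are weighted by $\pi$. For each individual agent, the first holds with error $O(\lambda)$, by (\ref{eq:pure}) below. Theorem~\ref{Th:lower} concerns the second. Even when trembles almost never overlap, their rare overlaps can decide which profiles are observed. Corollary~\ref{Co:patterns} shows that the effect can be visible in the majority action, and that it can reverse exponentially many times as $\lambda$ decreases.

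The construction rests on a property of the rule (\ref{eq:update}). Suppose that one action of an otherwise indifferent automaton is given a small extra gain $\eta$. To first order in $\eta$, its frequency changes by $\eta\chi(\lambda)$, where
\begin{equation}\label{eq:chi}
\chi(\lambda)\df\frac{(1-\lambda)(2-\gamma)}{4\gamma\,(\gamma+2(1-\gamma)\lambda)},
\qquad \chi'\le-c\ \text{ on }[0,1].
\end{equation}
The game stores an estimate $\hat\lambda$ in an error-corrected counter. It repeatedly produces a bounded random integer whose mean is essentially a positive multiple of $\chi(\lambda)-\chi(\hat\lambda)$, and it subtracts this integer from the counter. The main difficulty is that the measuring apparatus consists of the same automata and is itself affected by $\lambda$. We arrange that, up to a negligible error, this changes only the positive multiple.

\section{Technical Derivation}\label{sec:derivation}

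A \emph{system} is a finite family of automata whose gains in round $t$ are functions of $(t,\alpha(t))$ with values in $[a,b]$. Dependence on $t$ arises when we condition on the actions of agents that are not influenced by the rest. We assume $\lambda\le1/2$ throughout, since Theorem~\ref{Th:upper} is trivial otherwise.

For a binary agent, we identify $x_i$ with the weight of action $1$. Such an agent plays $1$ in round $t$ if and only if $U_i(t)<(1-\lambda)x_i(t-1)+\lambda/2$, where the $U_i(t)$ are independent uniform variables. The history up to time $t$ is denoted by $\sF_t$.

\subsection{Estimates for a single automaton}\label{sec:single}

\begin{proposition}[Switches]\label{Pr:switch}
Let $q\in(0,1)$ and $\lambda\ge0$. Let $\xi_t\in\{0,1\}$ be an adapted process with $\xi_0=1$, and put $k_t\df t-\max\{s<t:\xi_s=1\}$. Suppose that $\Prob[\xi_t=1\mid\sF_{t-1}]\le\lambda+(1-\lambda)q^{k_t}$. Then, for integers $0\le t_1<t_2$ and with constants depending only on $q$:
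\begin{itemize}
\item[(a)] $\Prob[\xi_t=1\text{ for some }t\in(t_1,t_2]]\le C(e^{-ct_1}+\lambda(t_2-t_1))$;
\item[(b)] $\Exp\exp(s\sum_{t=1}^{t_2}\xi_t)\le\exp(Cs(1+\lambda t_2))$ for $0\le s\le c$.
\end{itemize}
\end{proposition}
\begin{proof}
Using common uniform variables, we dominate $\xi$ by the process that satisfies the hypothesis with equality. That process can be described as follows. Mark time $0$, and mark each later time independently with probability $\lambda$. From each mark until the next, run a fresh renewal process with hazard $q^k$.

A gap of this renewal process equals $k$ with probability at most $q^k$, and it is infinite with positive probability. Hence the time of its last renewal has an exponential tail. The ones of $\xi$ therefore lie in the union of the intervals $[r,r+D_r]$ over the marks $r$, where the $D_r$ are i.i.d., independent of the marks, and have an exponential tail. A union bound gives (a). For small $s$, the expectation in (b) is at most $(1+Cs)(1+C\lambda s)^{t_2}$. \QED
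\end{proof}

Agent $i$ \emph{switches} in round $t$ if $\alpha_i(t)\ne\alpha_i(t-1)$. In any system, Proposition~\ref{Pr:switch} applies to the switches of each agent, with $q=1-a$ and time counted from round $1$. The dominating processes of different agents can be taken independent, because actions are conditionally independent given the past. Also, the conditional probability of a switch in round $t+1$ is at least $(1-\lambda)\|x_i(t)-e_{\alpha_i(t)}\|_1/2$. Thus
\begin{equation}\label{eq:pure}
\Exp\|x_i(t)-e_{\alpha_i(t)}\|_1\le C(\lambda+e^{-ct}).
\end{equation}

\begin{proposition}[Coupling]\label{Pr:coupling}
Consider two copies of a system, started from strategies $x$ and $x'$.
\begin{itemize}
\item[(a)] They can be coupled, with the same trembles, so that they play the same profiles forever except with probability $\|x-x'\|_1/a$.
\item[(b)] Suppose that the system is a single binary agent, that $\lambda>0$, and that both copies use the same uniform variables. Then their actions differ in some round after $t$ with probability at most $Ce^{-c\lambda t}$.
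\end{itemize}
\end{proposition}
\begin{proof}
(a) Couple the actions maximally. While the profiles agree, so do the gains, and the distance between the strategies contracts by a factor of at most $1-a$ per round. Sum the probabilities of a first disagreement.

(b) Count time $0$ as a disagreement. The disagreements are dominated by a renewal process with hazard $(1-\lambda)(1-a)^{k-1}$. Its gap $G$ satisfies $\Prob[G=k]\le(1-a)^{k-1}$ and $c_*\lambda\le\Prob[G=\infty]\le\lambda$. For $s=c\lambda$ with $c$ small,
\[
\Exp[e^{sG};G<\infty]\le1-c_*\lambda+Cs\le1-c_*\lambda/2 .
\]
Summing over the number of finite gaps, we find that the last renewal time $D$ has $\Exp e^{sD}\le2/c_*$. \QED
\end{proof}

A binary agent is \emph{steered} toward an action in a given round if its gain is $b$ when it plays that action and $a$ otherwise. The other action is then called \emph{wrong}.

Consider an agent that is always steered toward the same action, and let $y(t)$ be the weight of the wrong action. For $\lambda=0$, the agent switches finitely often. Let $h(y)$ be the probability that it then ends at the wrong action, given $y(0)=y$. By Proposition~\ref{Pr:coupling}(a), $h$ is Lipschitz. Define
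\[
\rho\df\tfrac12\bigl(h(a)+1-h(1-b)\bigr),\qquad p\df\frac{h(a)}{2\rho},\qquad r_0\df\frac{\umin}{\umin+\umax}<\frac12 .
\]

\begin{proposition}[A steered agent]\label{Pr:steer}
The following hold:
\begin{itemize}
\item[(a)] $\rho>0$, $0<p\le r_0$, and $p\to0$ as $\epsilon\to0$;
\item[(b)] the probability of the wrong action in round $t\ge1$ is
\[
p+\bigl(h(y(0))-p\bigr)(1-\lambda\rho)^t+O(\lambda+e^{-ct}).
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a) For $\lambda=0$, the increment of $y$ has mean $-(b-a)y(1-y)$, second moment at most $b^2y(1-y)$, and absolute value at most $b$. Thus $y(t)$ is a supermartingale and $h(y)\le y$. It follows that $c_*\le h(a)\le a$ and $1-h(1-b)\ge b$, which gives the first two claims.

Let $k=(b-a)/b^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{ky(t)}$ is also a supermartingale. Hence $h(a)\le(e^{ka}-1)/(e^k-1)\le2/(e^k-1)$. Now $p\le h(a)/b$, and $k$ is a constant multiple of $1/\epsilon$. So $p\to0$.

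(b) The function $h$ is harmonic for $\lambda=0$. For general $\lambda$, the mean increment of $h(y)$ is therefore
\[
\lambda(\tfrac12-y)\bigl[h(y+a(1-y))-h((1-b)y)\bigr].
\]
This equals $\lambda\rho(p-h(y))$ at $y=0$ and at $y=1$. By Lipschitz continuity, the two expressions differ by $O(\lambda\min\{y,1-y\})$ everywhere. Solving the resulting recursion and using (\ref{eq:pure}), we get
\[
\Exp h(y(t))=p+(h(y(0))-p)(1-\lambda\rho)^t+O(\lambda).
\]
By (\ref{eq:pure}) again, $h(y(t))$ differs from the indicator of the wrong action by $O(\lambda+e^{-ct})$ in mean. \QED
\end{proof}

\subsection{Registers}

A \emph{register} is a group of $N$ binary agents together with a code $\{\mathbf c_0,\dots,\mathbf c_{M-1}\}\subset\{0,1\}^N$, where $M\ge2$. It is \emph{steered toward $v$} if each of its agents is steered toward the corresponding bit of $\mathbf c_v$.

For $v'\ne v$, consider the coordinates in which $\mathbf c_v$ and $\mathbf c_{v'}$ differ, and take the fraction of them in which the current actions disagree with $\mathbf c_v$. The \emph{defect} $d_v$ is the maximum of this fraction over $v'\ne v$. Note that $d_v+d_{v'}\ge1$ for $v\ne v'$. Put
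\[
\zeta\df(\tfrac12-r_0)/5,\qquad r_j\df r_0+j\zeta\quad(1\le j\le4).
\]
These numbers do not depend on $\epsilon$, and $r_4<1/2$.

\begin{proposition}[Reliability of a register]\label{Pr:register}
Let $\delta\in(0,1/2)$. There is an exponent $I>0$, which tends to infinity as $\epsilon\to0$, and there are constants $0<\bar\lambda\le\omega\le1/2$ and an integer $T_0\ge4$, with the following property. Let $0<\lambda\le\bar\lambda$, $w\df\lceil\omega/\lambda\rceil$ and $T\df T_0w$, and let $H$ be a positive integer. In any system and from any initial state, consider a register whose code has minimum distance at least $\delta N$. Except with probability $CH^2M^22^{-IN}$, the following hold for all $v$ and all $2w\le s\le t\le Hw$:
\begin{itemize}
\item[(R1)] if $t-s\le w$, then $|d_v(t)-d_v(s)|\le\zeta$;
\item[(R2)] if the register is steered toward $v$ in all rounds strictly between $s$ and $t$, then $d_v(t)\le\max\{d_v(s),r_0\}+\zeta$; if in addition $t-s\ge T$, then $d_v(t)\le r_1$.
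\end{itemize}
\end{proposition}
\begin{proof}
Let $\zeta'=\zeta/5$ and
\[
I=\max\bigl\{2\zeta'^2\delta,\ \zeta'\delta\log_2(1/(3p))-1\bigr\}.
\]
By Proposition~\ref{Pr:steer}(a), $I\to\infty$ as $\epsilon\to0$.

For $j\ge1$, the number of agents of the register that switch in the window $(jw,(j+1)w]$ is dominated by a binomial variable with parameter $p_1=C(e^{-cw}+\lambda w)$. It exceeds $\zeta'\delta N$ with probability at most $2^Np_1^{\zeta'\delta N}$. Choosing $\omega$ and then $\bar\lambda$ small makes this at most $2^{-IN}$. Discard these events. Then every defect varies by at most $\zeta'$ over a window, endpoints included. This gives (R1), and also (R2) for $t-s\le3w$.

Now let $s<t$ be multiples of $w$, with $s\ge2w$, and let $g=(1-\lambda\rho)^{t-s}$. Choose $T_0$ so that $g\le\min\{p,\zeta'\}$ whenever $t-s\ge T-2w$. Fix $v$ and condition on $\sF_s$. Consider a copy of the register that uses the same uniform variables and is steered toward $v$ in all rounds after $s$. Its agents are independent. Under the steering hypothesis of (R2), its actions at time $t$ are the actual ones. We claim that, except with probability $CM2^{-IN}$, the copy satisfies
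\begin{equation}\label{eq:grid}
\begin{aligned}
d_v(t)&\le\max\{d_v(s),r_0\}+3\zeta',\\
d_v(t)&\le r_0+4\zeta'\quad\text{if }t-s\ge T-2w.
\end{aligned}
\end{equation}
We give two estimates, one for each term in the definition of $I$.

For an agent that did not switch in $(s-w,s]$, the number $h(y(s))$ is within $C(1-a)^w$ of the indicator that it is wrong at time $s$. Consider any of the $M-1$ sets of coordinates that define $d_v$. By Proposition~\ref{Pr:steer}(b), for small $\bar\lambda$, the expected fraction of wrong agents in this set at time $t$ is at most $(1-g)p+gd_v(s)+2\zeta'$. Hoeffding's inequality gives (\ref{eq:grid}) except with probability $Me^{-2\zeta'^2\delta N}$.

For the second estimate, consider the agents that were right throughout $[s-w,s]$, or all agents if $t-s\ge T-2w$. For small $\bar\lambda$, each of them is wrong at time $t$ with probability at most $3p$. If at most $\zeta'\delta N$ of them are wrong, then (\ref{eq:grid}) holds. The contrary event has probability at most $2^N(3p)^{\zeta'\delta N}$. This proves the claim.

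Take a union bound over $s$, $t$ and $v$. For general times with $t-s>3w$, round $s$ up and $t$ down to multiples of $w$. Each rounding changes the defect by at most $\zeta'$, so (\ref{eq:grid}) gives (R2). \QED
\end{proof}

\subsection{Construction of the game}\label{sec:game}

Fix integers $J\ge6$ and $B\ge1$, and numbers $\delta\in(0,1/2)$ and $R>0$, such that
\begin{equation}\label{eq:parameters}
R\le1-H_2(\delta),\qquad 10BR\le I .
\end{equation}
Here $H_2$ is the binary entropy and $I$ comes from Proposition~\ref{Pr:register}. Let $N$ be large, and put
\[
M\df3\lfloor2^{RN}/3\rfloor,\quad W\df M^B,\quad \eta\df W^{-2/J},\quad \Lambda(v)\df W^{v/W-1}.
\]
By the Gilbert--Varshamov bound, there is a binary code of length $N$ with minimum distance at least $\delta N$ and at least $2^{(1-H_2(\delta))N}$ words. Keep $M$ of these words. By inverting a Vandermonde matrix and clearing denominators, choose integers $\beta_0,\dots,\beta_J$ and $\beta_*\ge1$, depending only on $J$, such that
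\begin{equation}\label{eq:stencil}
\sum_{j=0}^J\beta_j\,j^{k}=\beta_*\,\mathbb{I}\{k=1\},\qquad 0\le k\le J .
\end{equation}
These are the weights of a finite-difference formula for a first derivative.

The game has the following agents:
\begin{itemize}
\item a \emph{toggle}, whose gain is always $\gamma$;
\item three \emph{clock} registers $K_0,K_1,K_2$, \emph{digit} registers $D_1,\dots,D_B$, and two auxiliary registers $E,S$, all using the above code;
\item for each $(j,l)\in\{0,\dots,J\}^2$, a \emph{probe}, consisting of a \emph{sensor} agent, a \emph{detector} agent, and a \emph{latch} register with code $\mathbf c_0=0^N$, $\mathbf c_1=1^N$.
\end{itemize}
All the following definitions are functions of the current action profile. None involves $\lambda$.

\subsubsection*{Reading}
A register \emph{shows} $v$ if $d_v\le r_2$, or if the toggle plays $1$ and $d_v\le r_4$. It shows at most one number. Its \emph{value}, written $\val$, is the number shown, or $0$ if there is none. It is \emph{sharp at $v$} if $d_v\le r_1$. Define
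\[
V\df\sum_{i=1}^B\val(D_i)M^{i-1},\quad \hat\lambda\df\Lambda(V),\quad
Z\df\sum_{j,l}\beta_j\beta_l\val(\text{latch}_{jl}).
\]
Let $V^+$ be the point of $\{0,\dots,W-1\}$ nearest to $V-Z$.

Let $(\Delta_1,\dots,\Delta_B)$ be the base-$M$ digits of $V^+$ minus those of $V$, taken modulo $M$. Since $|Z|\le C<M$, only boundedly many values of $\Delta_1$ occur, and $\Delta_i\in\{-1,0,1\}$ for $i>1$. For large $N$, we can therefore let each value of $E$ name such a vector, and fix a name for every vector that occurs.

\subsubsection*{Clock}
Read the indices of the clock registers modulo $3$. Call $k\in\mathbb{Z}_M$ \emph{lit} if $K_k$ shows $k$. At most three numbers are lit. The \emph{position} of the clock is defined as follows.
\begin{itemize}
\item If $k-1,k,k+1$ are lit, it is $k+1$ when $K_{k+1}$ is sharp at $k+1$, and $k$ otherwise.
\item If $k-1,k$ are the only two consecutive lit numbers, it is $k$.
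\item If no two consecutive numbers are lit, it is $0$.
\end{itemize}
At position $k$, register $K_j$ is steered toward $j$ for $j=k-1,k,k+1$.

\subsubsection*{Program}
For $0\le k\le4B+4$, \emph{segment} $k$ consists of the positions in $[kN^2,(k+1)N^2)$. The registers outside the clock are steered as follows.
\begin{itemize}
\item In segment $1$, each latch is steered toward the current action of its detector.
\item In segment $3$, $E$ is steered toward the name of $(\Delta_1,\dots,\Delta_B)$.
\item In segment $4i+1$, for $1\le i\le B$, $S$ is steered toward $\val(D_i)$ plus the $i$th entry of the vector named by $\val(E)$, modulo $M$.
\item In segment $4i+3$, for $1\le i\le B$, $D_i$ is steered toward $\val(S)$.
\item In all other cases a register \emph{holds}: it is steered toward its own value.
\end{itemize}

\subsubsection*{Probes}
Let $\alpha^{\rm s}$ and $\alpha^{\rm d}$ be the actions of the sensor and the detector of probe $(j,l)$. Their gains are, respectively,
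\begin{equation}\label{eq:probe}
\gamma+\eta_1\alpha^{\rm s}\qquad\text{and}\qquad
\gamma+\eta_2\bigl(\alpha^{\rm s}-\tfrac12-\theta\eta_1\bigr)\alpha^{\rm d},
\end{equation}
where $(\eta_1,\eta_2)=(j\eta,l\eta)$ and $\theta=\chi(\hat\lambda)$. These gains lie in $[a,b]$ for large $N$. This completes the definition of an admissible binary game.

\subsection{Operation of the clock and the counter}\label{sec:operation}

Fix $\lambda\in(0,\bar\lambda]$ and any initial law. We follow the process up to time $8MW^2T$.

A register may start on the boundary between two readings, and the toggle serves to resolve this. From any state, the toggle plays a prescribed action throughout $[w,w+T]$ with probability at least
\begin{equation}\label{eq:toggle}
(1-e^{-\omega/2})\,c_*\,(1-\lambda)^{w+T}\ge c .
\end{equation}
Indeed, it suffices to play the action once in the first $w$ rounds and then to repeat it.

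A \emph{slot} is an interval $[t',t'+4T]$, where $t'$ is a positive multiple of $4T$. For a register outside the clock, let $s$ be the first time from $t'+w$ on at which some defect is at most $r_2$. For the clock, let $s$ be the first such time at which, for some $k$, both $d_{k-1}\le r_2$ in $K_{k-1}$ and $d_k\le r_2$ in $K_k$. In both cases, truncate $s$ at $t'+w+T$. The slot is \emph{favorable} for the register, or for the clock, if the toggle plays $0$ throughout $[t'+w,s]$ and $1$ throughout $[s+w,s+w+T]$. Applying (\ref{eq:toggle}) at $t'$ and at the stopping time $s$ shows that this has conditional probability at least $c$ given $\sF_{t'}$.

Let $\cG$ be the event that the following hold up to time $8MW^2T$:
\begin{itemize}
\item every register satisfies (R1) and (R2);
\item any $\lceil N^{3/2}\rceil$ consecutive slots include a favorable one for the clock, and a favorable one for each register outside the clock.
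\end{itemize}
By Proposition~\ref{Pr:register} and (\ref{eq:parameters}),
\begin{equation}\label{eq:good}
\Prob[\cG^c]\le CW^82^{-IN}+CW^3e^{-cN^{3/2}}\le CW^{-2}.
\end{equation}

Call the path of the toggle and the clock \emph{regular} if there are times $t_0<t_1<\dots<t_{M(W^2+1)}$, with $t_0\in[2w,3MT]$, such that
\begin{equation}\label{eq:ticks}
\begin{gathered}
t_{k+1}-t_k\le2T,\qquad t_{k+3}-t_k>w,\\
\text{the position on $[t_k,t_{k+1})$ is always $k-1$ or $k$ modulo $M$.}
\end{gathered}
\end{equation}
For a regular path, take the lexicographically first such sequence, and put
\[
s_m\df t_{mM+N^2},\quad s_m'\df t_{mM+3N^2},\quad V_m\df V(\alpha(s_m)),\quad Z_m\df Z(\alpha(s'_m)).
\]
A passage through a segment that begins at index $k$ has a \emph{core} $[t_{k+1},t_{k+N^2})$. During the core, which lasts between $cN^2/\lambda$ and $CN^2/\lambda$ rounds, the position stays in that segment. Between the cores of two adjacent segments, the position stays in their union.

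\begin{proposition}[Correct operation]\label{Pr:operation}
For large $N$, the following hold on $\cG$.
\begin{itemize}
\item[(a)] The path of the toggle and the clock is regular.
\item[(b)] For $0\le m<W^2$, $V_{m+1}$ is the point of $\{0,\dots,W-1\}$ nearest to $V_m-Z_m$. Moreover, $V=V_m$ on $[s_m,s_m']$, and $V=V_{m+1}$ on $[s_m+CN^2w,s_{m+1}]$.
\end{itemize}
\end{proposition}
\begin{proof}
Say that a register is \emph{locked on $v$} at time $t$ if it was sharp at $v$ at some time $s\in[2w,t]$ and was steered toward $v$ in all rounds strictly between $s$ and $t$. By (R2), it then shows $v$ whatever the toggle plays. In particular, a locked register that holds stays locked.

(a) Suppose that $K_{k-1}$ and $K_k$ are locked on $k-1$ and $k$. Then the position is $k-1$, $k$ or $k+1$. In the first two cases, both registers stay locked. In the third case, $K_k$ and $K_{k+1}$ are locked on $k$ and $k+1$, and the argument continues with $k+1$.

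Let $t_k$ be the successive times at which the position advances in this way. The condition on the position in (\ref{eq:ticks}) then holds. Suppose that $t_{k+1}>t_k+2T$. By (R2), $K_k$ is sharp at $k$ throughout $[t_k+T,t_k+2T]$, so the position there is $k$. Hence $K_{k+1}$ is sharp at $k+1$ at time $t_k+2T$, a contradiction. Also, $K_k$ is sharp at $k$ at time $t_k$ and at $k+3$ at time $t_{k+3}$. Its defect $d_k$ thus rises by at least $1-2r_1>\zeta$, and (R1) gives $t_{k+3}-t_k>w$.

It remains to obtain the first locked pair. Take a favorable slot for the clock. On $[t'+w,s)$ the position is $0$. So, by (R2), a pair $K_{k-1},K_k$ with defects at most $r_2$ exists at time $s$, even if $s=t'+w+T$. By (R1), these defects are at most $r_3$ at time $s+w$. During $[s+w,s+w+T]$ the toggle plays $1$. By (R2), each of the two registers therefore shows its number for as long as it is steered toward it. The first paragraph of the proof of (a) thus applies on this interval as if they were locked. At time $s+w+T$, each register of the current pair either became locked when the position advanced, or has been steered toward the same number since $s+w$ and is sharp. So the pair is locked. This happens by time $CN^{3/2}w$, and the position next advances to $0$ before time $3MT$.

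(b) A register that holds throughout a favorable slot becomes locked, by the same reasoning. It is steered toward $0$ on $[t'+w,s)$, so $d_v(s)\le r_2$ for some $v$. Then $d_v(s+w)\le r_3$. By induction, it shows $v$ and is steered toward $v$ throughout $[s+w,s+w+T]$, and it is sharp at the end. Consequently, the digits become locked in the first core of segment $0$, and the latches become locked in every core of segment $2$.

In each of the segments $3,5,\dots,4B+3$, exactly one register is written. Its target depends only on the values of other registers, which by induction are locked and holding. The target is therefore constant, and the written register becomes sharp at it during the core. From then on, writing and holding steer it toward the same number, so it stays locked as the segment ends. The even segments separate successive writes. Thus the program stores $(\Delta_1,\dots,\Delta_B)$ in $E$ and then adds $\Delta_i$ to each digit $D_i$. This is complete within $CN^2w$ rounds of $s_m$, and no digit is written before $s_m'$. \QED
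\end{proof}

\subsection{Response of the probes}

The gains of the toggle and the clock do not depend on the other agents. Their path is thus measurable with respect to the $\sigma$-field $\cH$ generated by the initial state and their own uniform variables. The remaining uniform variables are independent of $\cH$. For a regular path, let $\cH_m$ be generated by $\cH$ and the history up to the $\cH$-measurable time $s_m$.

Run copies of the probes from their actual states at time $s_m$, with the same uniform variables, toggle and clock, but with $\theta$ frozen at $\chi(\Lambda(V_m))$. Let $\tilde Z_m$ be the value of $Z$ that these \emph{frozen probes} give at time $s_m'$. By Proposition~\ref{Pr:operation}, $\tilde Z_m=Z_m$ on $\cG$.

\begin{proposition}[Mean correction]\label{Pr:response}
For large $N$, every regular path and every $m<W^2$, there is an $\cH$-measurable $\Gamma_m\ge c$ such that
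\[
\Exp[\tilde Z_m\mid\cH_m]=\Gamma_m\,\eta^2\bigl(\chi(\lambda)-\chi(\Lambda(V_m))\bigr)+O(W^{-2}).
\]
\end{proposition}
\begin{proof}
Condition on $\cH_m$ and count time from $s_m$. Put
\[
\sigma^2\df\frac{\gamma}{4(\gamma+2(1-\gamma)\lambda)}\in\Bigl[\frac\gamma8,\frac14\Bigr],\qquad \psi\df\frac{\chi(\lambda)}{1-\lambda}.
\]
A \emph{reference probe} follows the rules of a frozen probe, with general parameters $(\eta_1,\eta_2)$ in (\ref{eq:probe}), from the following initial law. The sensor has strategy $\frac12\pm\sigma$ with probabilities $\frac12(1\pm\eta_1\psi/\sigma)$. All its other agents have strategy $\frac12$. Let $F(\eta_1,\eta_2)$ be the probability that its latch has value $1$ at time $s_m'$. This is a polynomial, being a finite sum over action paths.

\emph{Step 1: the initial state is forgotten.}
Couple the frozen probe $(j,l)$ with the reference probe that has the same parameters. Divide the core of segment $1$ into four equal parts, and apply Proposition~\ref{Pr:coupling}(b) in stages. The sensors agree after the first part. Given their paths, the detectors then have the same gain rule, so they agree after the second part. Given these paths, corresponding latch agents have the same gain rule for the rest of the core, so they agree throughout the fourth part. The exceptional probability is at most $CNe^{-cN^2}$.

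At the end of the core, all corresponding strategies then differ by at most $e^{-cN^2}$. By Proposition~\ref{Pr:coupling}(a), the frozen latch has value $1$ at time $s_m'$ with probability $F(j\eta,l\eta)+O(Ne^{-cN^2})$. Hence
\begin{equation}\label{eq:step1}
\Exp[\tilde Z_m\mid\cH_m]=\sum_{j,l}\beta_j\beta_lF(j\eta,l\eta)+O(W^{-2}).
\end{equation}

\emph{Step 2: the sum extracts a mixed derivative.}
We show that $|F|\le C$ for complex parameters with $|\eta_1|,|\eta_2|\le\varrho\df N^{-2}$. Given the actions of the detector, the law of the latch does not depend on the parameters. It therefore suffices to bound the sum of the absolute values of the complex weights of the sensor--detector paths. The initial law and the first round contribute a bounded factor.

Fix such a path and one of the two agents. Its gains $g(t)$ satisfy $|g(t)-\gamma|\le C\varrho$, so $|1-g(t)|\le1-3\gamma/4$. Let $x(t)$ be its complex strategy, and let $x^0(t)$ be its strategy along the same path at zero parameters. Then
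\[
x(t)-x^0(t)=(1-g(t))\bigl(x(t-1)-x^0(t-1)\bigr)+(g(t)-\gamma)\bigl(\alpha(t)-x^0(t-1)\bigr).
\]
Thus $|x-x^0|\le C\varrho$ at all times. During a run of equal actions, $|\alpha-x^0|$ decays by the factor $1-\gamma$ per round. After a run of length $k$ we therefore have $|x-x^0|\le C\varrho q^k$, where $q=1-\gamma/2$. For large $N$, the complex weight $z$ of a switch in the next round satisfies
\[
|z|\le\lambda+(1-\lambda)q^k,\qquad 1\le|z|+|1-z|\le1+C\varrho q^k .
\]

Define a probability law on paths by letting each agent switch with probability $|z|/(|z|+|1-z|)$. Under this law, both agents satisfy the hypothesis of Proposition~\ref{Pr:switch}. The sum of the absolute weights is the expected product of the factors $|z|+|1-z|$, and each run contributes at most $e^{C\varrho}$ to this product. There are at most $CN^2/\lambda$ rounds. By Proposition~\ref{Pr:switch}(b) and the Cauchy--Schwarz inequality, $|F|\le Ce^{C\varrho N^2}\le C$.

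By Cauchy's estimates, the coefficient of $\eta_1^k\eta_2^{k'}$ in $F$ is $O(\varrho^{-k-k'})$. By (\ref{eq:stencil}), the sum in (\ref{eq:step1}) annihilates all monomials with $k,k'\le J$ except $\eta_1\eta_2$. Consequently,
\begin{equation}\label{eq:step2}
\sum_{j,l}\beta_j\beta_lF(j\eta,l\eta)=\beta_*^2\eta^2\,\partial_1\partial_2F(0,0)+O\bigl((N^2\eta)^{J+1}\bigr).
\end{equation}
The error is $O(W^{-2})$, because $\eta^J=W^{-2}$ and $\eta$ is exponentially small in $N$.

\emph{Step 3: the mixed derivative factorizes.}
Let $y=x-\frac12$ for the sensor. Its update gives
\begin{equation}\label{eq:mean}
\Exp y(t+1)=(1-\gamma\lambda)\Exp y(t)+\eta_1\Exp\bigl[(\tfrac12+(1-\lambda)y(t))(\tfrac12-y(t))\bigr].
\end{equation}
At $\eta_1=0$ we have $\Exp y(t)=0$ and
\[
\Exp y(t+1)^2=\bigl[(1-\gamma)^2+2\gamma(1-\gamma)(1-\lambda)\bigr]\Exp y(t)^2+\gamma^2/4 .
\]
The fixed point of this recursion is $\sigma^2$, which is also its initial value. Hence the derivative $\psi_t$ of $\Exp y(t)$ at $\eta_1=0$ satisfies
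\[
\psi_{t+1}=(1-\gamma\lambda)\psi_t+\tfrac14-(1-\lambda)\sigma^2 .
\]
A direct calculation gives $\frac14-(1-\lambda)\sigma^2=\gamma\lambda\psi$. Since $\psi_0=\psi$, we get $\psi_t=\psi$ for all $t$. The derivative of $\Exp\alpha^{\rm s}(t)$ at $\eta_1=0$ is therefore exactly $\chi(\lambda)$, for every $t\ge1$.

Let $\Phi(f_1,f_2,\dots)$ be the probability that the latch ends with value $1$ when the gain of the detector in round $t$ is $\gamma+f_t\alpha^{\rm d}(t)$. Conditioning on the sensor gives $F=\Exp\Phi(f_1,f_2,\dots)$, with $f_t=\eta_2(\alpha^{\rm s}(t)-\frac12-\theta\eta_1)$. Thus
\begin{equation}\label{eq:step3}
\partial_1\partial_2F(0,0)=\Gamma\,(\chi(\lambda)-\theta),\qquad
\Gamma\df\sum_t\frac{\partial\Phi}{\partial f_t}(0).
\end{equation}

\emph{Step 4: $\Gamma\ge c$.}
Run two copies of the detector and its latch with the same uniform variables. The upper copy has $f_t\equiv f>0$ and the lower copy has $f_t\equiv0$. The target of a latch is a nondecreasing function of the actions, both when it follows the detector and when it holds. So, as long as the actions are ordered, each upper agent has at least as large a gain for action $1$ as its lower counterpart, and at most as large a gain for action $0$. By induction, all strategies and actions remain ordered. Hence $\Phi(f,\dots,f)-\Phi(0)$ is the probability that the two latches end with different values.

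Let $t^*$ be the end of the core of segment $1$. Equation (\ref{eq:mean}) applies to the upper detector, with $f$ in place of $\eta_1$. At $f=0$, its last expectation is at least $\lambda/4$. Since $t^*-T\ge cN^2/\lambda$, the two detectors play different actions in round $t^*-T$ with probability at least $cf$, for all sufficiently small $f$.

After $k$ consecutive disagreements, their strategies differ by at least $1-(1-\gamma)^k$. They therefore go on disagreeing throughout $[t^*-T,t^*+2T]$ with conditional probability at least $c_*(1-\lambda)^{3T}\ge c$. Condition on such a pair of detector paths. By Proposition~\ref{Pr:register} with $H=O(N^2)$ and a code of size two, both latches satisfy (R2) with probability at least $1/2$. In that case, at time $t^*$ the upper latch is sharp at $1$ and the lower latch is sharp at $0$. They remain locked until $s_m'$, since after time $t^*+2T$ they only hold. Thus $\Phi(f,\dots,f)-\Phi(0)\ge cf$, and $\Gamma\ge c$.

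The proposition follows from (\ref{eq:step1}), (\ref{eq:step2}) and (\ref{eq:step3}), with $\Gamma_m=\beta_*^2\Gamma$. \QED
\end{proof}

\subsection{Proof of Theorem~\ref{Th:lower}}\label{sec:prooflower}

Let $0<\lambda\le\bar\lambda$, and start the game from an invariant measure. For irregular paths, set $V_m=\tilde Z_m=0$. Let $\lambda_+=\max\{\lambda,1/W\}$, and let $v^*\in[0,W-1]$ be the real number with $\Lambda(v^*)=\lambda_+$. By (\ref{eq:chi}), for every $v\in\{0,\dots,W-1\}$,
\begin{align*}
(v-v^*)\bigl(\chi(\lambda)-\chi(\Lambda(v))\bigr)
&\ge\frac{cW}{\log W}\bigl(\log\Lambda(v)-\log\lambda_+\bigr)\bigl(\Lambda(v)-\lambda_+\bigr)\\
&\ge\frac{cW}{\log W}\bigl(\Lambda(v)^{1/2}-\lambda_+^{1/2}\bigr)^2 .
\end{align*}
The last step uses $(\log x-\log y)(x-y)\ge4(\sqrt x-\sqrt y)^2$, which follows from the Cauchy--Schwarz inequality.

Projection onto $[0,W-1]$ does not increase the distance to $v^*$. By Proposition~\ref{Pr:operation},
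\[
(V_{m+1}-v^*)^2\le(V_m-v^*)^2-2(V_m-v^*)\tilde Z_m+C+CW^2\,\mathbb{I}_{\cG^c}.
\]
Take expectations, apply Proposition~\ref{Pr:response} and (\ref{eq:good}), and sum over $m<W^2$. The squares telescope to at most $W^2$. Since $|\lambda_+^{1/2}-\lambda^{1/2}|\le W^{-1/2}$, we obtain
\begin{equation}\label{eq:mse}
\frac1{W^2}\sum_{m<W^2}\Exp\bigl(\Lambda(V_m)^{1/2}-\lambda^{1/2}\bigr)^2\le\frac{C\log W}{\eta^2W}=CW^{-1+4/J}\log W .
\end{equation}

Call $v$ \emph{bad} if $(\Lambda(v)^{1/2}-\lambda^{1/2})^2>W^{-1+5/J}$. By stationarity, $\nu_\lambda\{V\text{ is bad}\}$ is the expected fraction of the first $\lfloor MW^2w/4\rfloor$ rounds in which $V$ is bad. On $\cG$, we have $s_0\le CMw$, and each cycle $[s_m,s_{m+1})$ lasts between $Mw/3$ and $2MT$ rounds. So these rounds all precede $s_{W^2-1}$. In cycle $m$, we have $V=V_{m+1}$ in all but $CN^2w$ rounds. Therefore
\begin{equation}\label{eq:count}
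\nu_\lambda\{V\text{ is bad}\}\le\Prob[\cG^c]+\frac{C}{W^2}+\frac{CN^2}{M}+\frac{C}{W^2}\sum_{m<W^2}\Prob[V_m\text{ is bad}].
\end{equation}
By (\ref{eq:mse}) and Markov's inequality, the last term is at most $CW^{-1/J}\log W$. So the right side is at most $e^{-cN}$ for large $N$, uniformly in $\lambda$.

The game has $(B+5+(J+1)^2)N+2(J+1)^2+1$ agents. Given $n$, take the largest $N$ for which this number is at most $n$, and add agents with constant gain to reach $n$. Then (\ref{eq:main}) holds for $\lambda\in(0,\bar\lambda]$, all large $n$, and any
\begin{equation}\label{eq:kappa}
0<\kappa<\Bigl(1-\frac5J\Bigr)\frac{RB}{B+5+(J+1)^2}.
\end{equation}
The case $\lambda=0$ follows by letting $\lambda\to0$, since $\cA$ is finite and $\nu_\lambda\to\pi$ by Theorem~\ref{Th:upper}, which is proved independently below.

For an arbitrary $\epsilon$, take $J=6$, $B=1$, $\delta=1/4$, and $R>0$ small enough for (\ref{eq:parameters}). For a prescribed $\kappa<1$, choose $J$ large, then $B$ large and $\delta$ small, so that (\ref{eq:kappa}) holds with $R=1-H_2(\delta)$. Since $I\to\infty$ as $\epsilon\to0$, condition (\ref{eq:parameters}) holds for all sufficiently small $\epsilon$. \QED

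\subsection{Proof of Theorem~\ref{Th:upper}}

In this subsection, constants depend only on $a$. Let $L=nA_{\max}/c_*$. By (\ref{eq:neighbors}), $\pi(s')\ge\pi(s)/L$ when $s$ and $s'$ differ in one coordinate. Hence $\min_s\pi(s)\ge L^{-2n}$.

Fix $s_0\in\cA$, let $f=\mathbb{I}_{\{s_0\}}/\pi(s_0)-1$, and solve $g-\hat Pg=f$. Then $g(s')-g(s)$ is the expected sum of $f$ along the chain $\hat P$ started at $s'$, before it hits $s$. The expected sum of $|f|$ over a return cycle from $s$ is $\pi[|f|]/\pi(s)\le2/\pi(s)$. If $s'$ differs from $s$ in one coordinate, this cycle moves first to $s'$ with probability at least $1/L$. So $|g(s')-g(s)|\le2L/\pi(s)$. Summing along a path, we obtain
\begin{equation}\label{eq:poisson}
|g(s')-g(s)|\le\frac{(2L)^j}{\pi(s)}\quad\text{if $s,s'$ differ in at most $j$ coordinates.}
\end{equation}
In particular, the oscillation of $g$ is at most $(2L)^{3n}$.

Let $\ell=\lceil C_1(n\log(2L)+\log(1/\lambda))\rceil$, with $C_1$ a large constant, and put
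\[
\varrho=n(\ell+1)\lambda,\qquad \vartheta=18L^2\varrho\,|\cA| .
\]
Since $\vartheta\le C(nA_{\max})^5|\cA|\lambda\log(e/\lambda)$, it suffices to prove $\TV{\nu_\lambda-\pi}\le2\vartheta$. We may assume that $\vartheta\le1/2$.

Consider the two-sided stationary process together with its trembles. Call a time $t$ \emph{quiet} if nobody trembles in $(t-\ell,t]$. Condition on time $0$ being quiet, and let $\tau>0$ be the next quiet time. The first-return map of a measure-preserving transformation preserves the conditional measure. Thus $\alpha(0)$ and $\alpha(\tau)$ have the same law, say $\bar\nu$. Also, $\TV{\bar\nu-\nu_\lambda}\le\varrho$.

Let $Y$ be the number of individual trembles in $(0,\tau]$. It is independent of the state at time $0$. The first of these trembles must occur in round $1$, and each later one within $\ell$ rounds of its predecessor. Hence
\[
\Prob[Y\ge j]\le n\lambda\varrho^{j-1}\quad(j\ge1),\qquad
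\Prob[Y=1]=n\lambda(1-\lambda)^{n\ell+n-1}\ge n\lambda/2 .
\]

Apply (\ref{eq:pure}) to the $\ell$ unperturbed rounds ending at time $0$, and then apply Proposition~\ref{Pr:coupling}(a). Replacing the state at time $0$ by the pure strategy state $\alpha(0)$ changes the subsequent profiles with probability at most $Cne^{-c\ell}$. After this replacement, only agents that have trembled can change their actions. So $\alpha(\tau)$ differs from $\alpha(0)$ in at most $Y$ coordinates. Moreover, given $Y=1$ and $\alpha(0)=s$, the law of $\alpha(\tau)$ is within $Ce^{-c\ell}$ of $\hat P_{s\,\cdot}$ in total variation, by Proposition~\ref{Pr:switch}(a).

The identity $\Exp[g(\alpha(\tau))-g(\alpha(0))]=0$ and (\ref{eq:poisson}) now give
\[
\Prob[Y=1]\,\bigl|\bar\nu[g-\hat Pg]\bigr|
\le\bar\nu[1/\pi]\sum_{j\ge2}n\lambda\varrho^{j-1}(2L)^j+Cne^{-c\ell}(2L)^{3n}.
\]
The series is at most $8n\lambda L^2\varrho$. The last term is at most $n\lambda^2$ if $C_1$ is large. Let $\Theta=\max_s\bar\nu(s)/\pi(s)\ge1$, so that $\bar\nu[1/\pi]\le\Theta|\cA|$. Then
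\[
\Bigl|\frac{\bar\nu(s_0)}{\pi(s_0)}-1\Bigr|\le16L^2\varrho\,|\cA|\,\Theta+2\lambda\le\vartheta\Theta .
\]
Since $s_0$ was arbitrary and $\vartheta\le1/2$, we get $\Theta\le2$, and then $\TV{\bar\nu-\pi}\le\vartheta$. Therefore $\TV{\nu_\lambda-\pi}\le\vartheta+\varrho\le2\vartheta$. \QED

\subsection{Proofs of Corollaries~\ref{Co:critical} and~\ref{Co:patterns}}

If $\lambda\ge9\cdot2^{-\kappa n}$, the sets in (\ref{eq:main}) for the rates $\lambda$ and $0$ are disjoint. This gives the first claim of Corollary~\ref{Co:critical} and the upper bound on $\lambda_n^*$. The lower bound is Theorem~\ref{Th:upper} with $|\cA|=2^n$. The final claim follows because $\kappa$ can approach $1$ as $\epsilon\to0$.

For Corollary~\ref{Co:patterns}, choose $c'>0$ with $(1-r_1)(1-c')>1/2$. Build the game of Theorem~\ref{Th:lower} on $n'=\lfloor c'n\rfloor$ agents. Let $\lambda_j=9j^22^{-\kappa n'}$, for all $j\ge0$ such that $\lambda_j\le\bar\lambda$. There are exponentially many such $j$.

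Let the other $n-n'$ agents form a register whose codewords are the all-zero and the all-one word. Steer it toward $z_j$, where $\lambda_j^{1/2}$ is nearest to $\hat\lambda^{1/2}$. This register does not influence the first $n'$ agents. Its length is at least $N$, so we can add its properties (R1) and (R2) to $\cG$ without affecting (\ref{eq:good}).

Suppose that $\lambda\in(0,\bar\lambda]$ and $|\lambda^{1/2}-\lambda_j^{1/2}|<\frac12\,2^{-\kappa n'/2}$. On $\cG$, in every cycle for which $V_{m+1}$ is not bad, the new register is sharp at $z_j$ in all but $CN^2w+T$ rounds. When it is sharp, at least $(1-r_1)(n-n')>n/2$ agents play $z_j$. The right side of (\ref{eq:count}) therefore also bounds the stationary probability that $z_j$ lacks a majority. Take $\lambda=\lambda_j$ for $j\ge1$. For $j=0$, let $\lambda\to0$ and use Theorem~\ref{Th:upper}. \QED

\section{Conclusions \& Future Work}\label{sec:conclusions}

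We bounded the range of tremble rates over which perturbed learning automata are described by their one-tremble chain. For a fixed step-size and a fixed range of positive utilities, the worst-case threshold over binary games is exponentially small in the number of agents. Its exponential rate tends to that of $1/|\cA|$ as the step-size decreases. Above the threshold, the majority action can follow any prescribed pattern along exponentially many tremble rates. A polynomial guarantee must therefore use more structure than bounded positive utilities.

Our games are designed for the purpose. They depend on the step-size, and most utilities depend on the actions of many agents. We do not know whether exponentially rare trembles can be necessary in potential games or in games on graphs of bounded degree. The exact exponent at a fixed step-size also remains open.

\end{document}
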